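# What Exactly Does Disjunction Cost? Conditionally Optimal Answer Set Counting for Pathwidth and Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Disjunctive logic programs of treewidth $k$ can be evaluated in time $c^{2^k}$ times a polynomial, for a constant $c$. Hecher and Kiesel showed that double-exponential time persists for many more restrictive parameters, and asked what stronger hypotheses would reveal. The known lower bounds exclude $2^{2^{o(k)}}$ and say nothing about the base $c$.

We give algorithms that count answer sets with base $\sqrt2+o(1)$ for pathwidth and $4+o(1)$ for treewidth, of either the primal or the incidence graph. We prove matching conditional lower bounds for programs with unrestricted rule size. A base below $\sqrt2$ for pathwidth, even for consistency, would beat exhaustive search exponentially for the satisfiability of Boolean formulas. A base below $4$ for counting by treewidth would refute the hyperclique hypothesis, as would a base below $\sqrt2$ for counting by primal treedepth. Under that hypothesis, the cost of treewidth for counting is therefore the fourth power of the cost of pathwidth. None of the bounds assumes the Exponential Time Hypothesis.

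## Introduction

In Answer Set Programming (ASP), a problem is described by rules, and its solutions are the answer sets of the resulting program (Gelfond and Lifschitz 1991). With disjunctive rule heads, *consistency*, the existence of an answer set, is $\Sigma_2^P$-complete (Eiter and Gottlob 1995). A standard response is dynamic programming on a tree decomposition, which also counts answer sets (Jakl, Pichler, and Woltran 2009). For primal treewidth $k$, Fichte et al. (2017) state the parameter dependence $2^{2^{k+2}}=16^{2^k}$.

Hecher and Kiesel (2024) studied whether more restrictive structure helps. Under the Exponential Time Hypothesis (ETH), they excluded $2^{2^{o(k)}}$ for pathwidth, treedepth, and several other parameters. They left open what happens under stronger hypotheses such as the Strong ETH (SETH).

The remaining gap is large. Their bounds permit a dependence of $2^{2^{k/10}}$, and they cannot tell whether one of these parameters is cheaper than another. The choice of hypothesis also needs care, because subexponential algorithms for CNF formulas of fixed clause width were announced in 2026 (see Kundu et al. 2026).

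Say that an algorithm has *base* $c$ if it runs in time $c^{2^k}\cdot\mathrm{poly}(\|\Pi\|)$ on programs $\Pi$ with parameter $k$. We ask:

- What is the optimal base?
- Does it depend on the structural parameter?
- Can it be determined without assuming ETH or SETH?

**Contributions.** We use two hypotheses, both defined in the preliminaries: SETH for arbitrary Boolean formulas (FSETH), and a weak form of the hyperclique hypothesis (HC). In each row below we give an algorithm with base $c+o(1)$ and exclude every base $c-\varepsilon$. The lower bounds use rules whose size grows with $k$.

| Parameter | Graph | Base $c$ | Optimal for | Assuming |
|---|---|---|---|---|
| Treewidth | primal, incidence | $4$ | counting | HC |
| Pathwidth | primal, incidence | $\sqrt2$ | consistency, counting | FSETH |
| Treedepth | primal | $\sqrt2$ | counting | HC |

- The pathwidth algorithm profits from subset-minimality. A separator of $k$ atoms admits about $2^{2^k}$ states. We show that whenever the computation branches, one branch falls into a set of only about $2^{2^{k-1}}$ states. Quantified Boolean formulas (QBFs) with two blocks lack this property: under FSETH, their optimal base for primal pathwidth is $2$.
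- The matching reduction uses the counter-witnesses to minimality as a writable memory, with almost every cell holding one variable.
- For treewidth, a bag has twice as many cells as any neighboring subtree can distinguish. An arrangement based on Hamming syndromes nevertheless makes almost all of them usable.

We do not determine the base of *consistency* for treewidth. For the primal graph, we show that it lies between $2$ and $4$ under FSETH.

**Related Work.** Double-exponential lower bounds based on binary addressing were given by Marx and Mitsou (2016), Lampis and Mitsou (2017), Fichte et al. (2023), Hecher and Kiesel (2024), and Grigorjew and Lampis (2026). For a circuit problem, Sheshadri and Smirnov (2026) keep the width within an additive constant of the address length. These results do not determine a base, and we know of no earlier matching bounds on the base of a double-exponential treewidth or pathwidth algorithm.

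Optimal bases for single-exponential algorithms go back to Lokshtanov, Marx, and Saurabh (2018), whose repetition argument we use. The parity relation between covers and satisfying assignments, and the cancellation of invalid blocks in Theorem 5, follow Cygan et al. (2016). Our joins follow the fast convolution method (van Rooij, Bodlaender, and Rossmanith 2009; Brand et al. 2025).

## Preliminaries

**Answer Set Programming.** A rule $r$ consists of pairwise disjoint sets of atoms: the head $H_r$, the positive body $B_r^+$, and the negative body $B_r^-$. A set $M$ of atoms satisfies $r$ if $M$ meets $H_r\cup B_r^-$ or $B_r^+\not\subseteq M$. The reduct $\Pi^M$ of a program $\Pi$ drops the rules whose negative body meets $M$ and deletes the remaining negative bodies. An *answer set* is a set $M$ that is a minimal model of $\Pi^M$. We write $\|\Pi\|$ for the size of $\Pi$.

**Graphs and Parameters.** The *primal graph* joins atoms that share a rule. The *incidence graph* joins each rule to its atoms.

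A *tree decomposition* assigns bags of vertices to the nodes of a tree, so that each edge lies in a bag and the bags containing any one vertex form a nonempty subtree. Its width is the largest bag size minus one. *Treewidth* is the minimum width, and *pathwidth* is the minimum over decompositions whose tree is a path.

Optimal decompositions of either kind are computable in time $2^{O(k^3)}\mathrm{poly}(\|\Pi\|)$ (Bodlaender 1996; Bodlaender and Kloks 1996). We take them to be *nice*: the root and leaves have empty bags, and each inner node introduces a vertex, forgets a vertex, or joins two children with the same bag.

*Treedepth* is the least height of a rooted tree on the vertices in which every edge of the graph joins an ancestor to a descendant. Like Hecher and Kiesel, we measure height in edges. Pathwidth is then at most treedepth.

**Down-Closed Families.** Let $D(\rho)$ be the number of families of subsets of a $\rho$-element set that are closed under taking subsets, including the empty family. For $\rho=0,\dots,4$, its values are $2,3,6,20,168$. Splitting on one element gives $D(\rho+1)\le D(\rho)^2$. Hansel (1966) proved
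$$D(\rho)\le 3^{\binom{\rho}{\lfloor\rho/2\rfloor}}=2^{o(2^\rho)}.$$
The product $\mathcal G*\mathcal G'=\{Q\cup Q'\mid Q\in\mathcal G,\ Q'\in\mathcal G'\}$ of down-closed families is down-closed.

**Hypotheses.** A *$q$-clique* in an $h$-uniform hypergraph is a set of $q$ vertices all of whose $h$-subsets are edges.

- **FSETH.** There is no $\delta>0$ such that satisfiability of formulas over $\wedge,\vee,\neg$ with $n$ variables and size $m$ is decidable in time $2^{(1-\delta)n}\mathrm{poly}(m)$ (cf. Abboud et al. 2016).
- **HC.** There is no $\delta>0$ such that, for every $h\ge3$, some $q>h$ admits a randomized $O(n^{(1-\delta)q})$-time algorithm for detecting $q$-cliques in $h$-uniform hypergraphs on $n$ vertices. This weakens the hypothesis of Lincoln, Vassilevska Williams, and Williams (2018).

HC implies FSETH, since a clique is described by a formula with $q\lceil\log n\rceil$ variables and size $O(n^h\log n)$. Neither hypothesis concerns fixed clause width, and we know of no refutation of either.

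## Minimality Makes Paths Cheap

Both algorithms use the witnesses and counter-witnesses of Jakl, Pichler, and Woltran (2009). We first fix a representation that serves both graphs.

**The States.** For a node $t$ of a nice decomposition, let $X_t$ and $R_t$ be the atoms and rules in its bag. For the primal graph, $R_t=\emptyset$. Let $V_t$ be the atoms in bags at or below $t$. A rule is *closed* at $t$ if it has been forgotten (incidence graph), or if all its atoms are in $V_t$ (primal graph).

For $N\subseteq M\subseteq V_t$, the pair $(N,M)$ *satisfies* $r$ if one of the sets
$$H_r\cap N,\qquad (B_r^+\cap V_t)\setminus N,\qquad B_r^-\cap M$$
is nonempty. We call $M$ a *witness* if $(M,M)$ satisfies all closed rules. We call $N\subsetneq M$ a *counter-witness* for $M$ if $(N,M)$ does. The *state* of a witness $M$ consists of:

- the set $X=M\cap X_t$;
- the set $R$ of bag rules satisfied by $(M,M)$;
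- for each $Y\subseteq X$, the down-closed family $\mathcal G_Y$ of all $Q\subseteq R_t$ such that $(N,M)$ satisfies every rule of $Q$, for some counter-witness $N$ with $N\cap X_t=Y$.

We call $(X,R,\mathcal G_X)$ the *top* of the state. By Hansel's bound, there are $2^{o(2^k)}$ tops. At the root, the answer sets are the witnesses with $\mathcal G_\emptyset=\emptyset$. Our tables store the number of witnesses for each state that occurs.

**Lemma 1 (Transitions).** *The state of a witness is computable in time $2^{O(k)}\mathrm{poly}(\|\Pi\|)$ from its states at the children and the value of the introduced atom, if any. At a join, the top depends only on the children's tops, and $\mathcal G_Y=\mathcal G^1_Y*\mathcal G^2_Y$ for $Y\ne X$.*

Proofs omitted here are in the appendix. Call a state *doomed* if $R\in\mathcal G_X$.

**Lemma 2 (Pruning).** *If $M'$ is an answer set, then the state of $M=M'\cap V_t$ is not doomed.*

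*Proof.* Otherwise, take a counter-witness $N$ showing $R\in\mathcal G_X$, and let $N'=N\cup(M'\setminus V_t)$. The pair $(N',M')$ satisfies all closed rules and all rules in $R$. Every other bag rule is satisfied by $M'$ through an atom outside $V_t$, where $N'$ and $M'$ agree. The remaining rules have no atom in $V_t\setminus X_t$, so $N'$ and $M'$ agree on their atoms. Hence $N'\subsetneq M'$ is a model of $\Pi^{M'}$, a contradiction. ∎

The incidence graph requires one counting fact.

**Lemma 3 (Halving).** *Let $A\ne\emptyset$ and $B$ be disjoint subsets of a $\rho$-element set. As $\mathcal G$ ranges over the down-closed families on this set, $\mathcal G*(2^A\cup2^B)$ takes at most $2^{2^{\rho-1}}$ values.*

**Results.** On a path, the table can grow only additively from one step to the next.

**Theorem 1 (PW UB).** *Answer sets can be counted in time $(\sqrt2+o(1))^{2^k}\mathrm{poly}(\|\Pi\|)$, where $k$ is the pathwidth or treedepth of the primal or incidence graph.*

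*Proof.* It suffices to treat pathwidth. Let $S_0,\dots,S_n$ be the bags immediately before the introduce nodes, followed by the root bag. Then $|S_i|\le k$ and $S_i\subseteq S_{i-1}\cup\{v_i\}$, where $v_i$ is the $i$-th introduced vertex. We compute the tables at these bags and discard doomed states. Each state has at most two successors.

We claim that, for each $i$, there is a set $E_i$ of at most $2^{2^{k-1}+o(2^k)}$ states such that every state at $S_{i-1}$ has at most one undoomed successor outside $E_i$.

If $v_i$ is a rule, there is at most one successor. If $|S_i|<k$, there are at most $2^{k-1}$ pairs $(Y,Q)$, so $E_i$ can contain all states. If $v_i$ is an atom in $S_i$, the same count applies to the states with $v_i\notin X$, and these form $E_i$.

In the remaining case, $v=v_i$ is an atom that is forgotten at once, and $S_i=S_{i-1}$. Let $M$ be a witness at $S_{i-1}$.

For the primal graph, suppose that both $M$ and $M\cup\{v\}$ are witnesses at $S_i$. Then $M$ is a counter-witness for $M\cup\{v\}$ and agrees with it on the bag. The state of $M\cup\{v\}$ is thus doomed, and $E_i=\emptyset$ suffices.

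For the incidence graph, all rules containing $v$ lie in $S_i$. Let $A$, $B$, $C$ be those with $v$ in the head, positive body, and negative body. If $A=\emptyset$, then $(M,M\cup\{v\})$ satisfies every rule that $(M\cup\{v\},M\cup\{v\})$ satisfies, so the state of $M\cup\{v\}$ is again doomed. Otherwise, its families for $Y\ne X$ are
$$(\mathcal G_Y*2^C)*(2^A\cup2^B).$$
If the bag has $\rho$ rules, there are fewer than $2^{k-\rho}$ such sets $Y$. By Lemma 3, these families jointly take at most $2^{2^{k-1}}$ values. Combining them with all tops gives $E_i$ and proves the claim.

The table at $S_i$ therefore has at most $1+\sum_{j\le i}|E_j|$ entries. Lemmas 1 and 2 complete the proof. ∎

**Theorem 2 (TW UB).** *Answer sets can be counted in time $(4+o(1))^{2^k}\mathrm{poly}(\|\Pi\|)$, where $k$ is the treewidth of the primal or incidence graph.*

*Proof.* A bag has at most $2^{k+1}2^{2^{k+1}}$ states, so only joins need attention. Suppose the bag has $\rho$ rules. Fix two tops with the same $X$, in one of $2^{o(2^k)}$ ways. It remains to convolve two tables indexed by $m$-tuples of down-closed families, under coordinatewise $*$, where $m\le2^{k+1-\rho}$.

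If $\rho\ge4$, then $D(\rho)^2\le(168^2)^{2^{\rho-4}}\le2^{2^\rho}$. We try all pairs of entries, of which there are at most $2^{2^{k+1}}$.

If $\rho\le3$, first consider a single coordinate, with tables $f$ and $g$. Compute

- $f(a)g(a)$ for each nonempty family $a$;
- $(f(a)+f(b))(g(a)+g(b))$ for each pair of distinct nonempty families;
- $(\sum_a f(a))(\sum_a g(a))$.

The operation $*$ is commutative and the empty family is absorbing. So the value of the convolution at a nonempty family is an integer combination of products of the first two kinds. Subtracting these values from the last product gives the value at the empty family.

We have used $\mu=1+\binom{D(\rho)}2$ products. This is $2,4,16,191$ for $\rho=0,1,2,3$, so $D(\rho)\le\mu\le2^{2^\rho}$. Applying the identity recursively to all $m$ coordinates takes $O((m+1)\mu^m)$ operations on integers with $O(m+\|\Pi\|)$ bits. Finally, $\mu^m\le2^{2^{k+1}}$. ∎

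**A Note on Vertex Cover.** The primal case of Theorem 1 rests on the fact that a single atom cannot make a free choice. The same fact bears on vertex cover.

**Proposition 1.** *Let $k$ be the vertex cover size of the primal graph. All answer sets can be listed in time $3^k\mathrm{poly}(\|\Pi\|)$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, consistency has no kernel of size polynomial in $k$, even with at most two atoms per rule.*

Hecher and Kiesel (2024, Theorem 1) claim such a kernel for bounded rule size. Their proof counts the rules in which an atom can occur, whereas the role of an atom is a *set* of these rules. Their single-exponential runtime bound remains true by the first part of the proposition.

## Counter-Witnesses Form a Writable Memory

Our reductions use saturation (Eiter and Gottlob 1995). A dedicated saturation atom would occupy a place in every bag, so we let the all-true assignment play its role.

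Let $\vec x=(x_1,\dots,x_d)$ be atoms from a set $W$. Every subset of $W$ gives $\vec x$ a value in $\{0,1\}^d$, called its *address*. Addresses other than $\mathbf 1=1\cdots1$ are *cells*. The *ban* of a cell $p$ is the rule with head $\{x_i\mid p_i=0\}$ and positive body $\{x_i\mid p_i=1\}$. It is violated exactly at address $p$. A ban may have one further positive body atom outside $W$, its *guard*. A set $I$ *enables* the unguarded bans and those whose guard is in $I$.

**Example 1.** For $d=3$, the ban of $100$ with guard $z$ is $x_2\vee x_3\leftarrow x_1,z$. For $d=1$, the ban of $0$ is the fact $x_1\leftarrow$.

**Lemma 4 (Saturation).** *Let $\Pi$ consist of a program $\Pi_0$ without atoms of $W$, the constraints $\leftarrow\neg a$ for $a\in W$, and bans over $W$ with guards from $\Pi_0$. The answer sets of $\Pi$ are the sets $I\cup W$ such that $I$ is an answer set of $\Pi_0$ and every proper subset of $W$ violates a ban enabled by $I$.*

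*Proof.* The constraints force $W$ into every answer set and then vanish from the reduct. Since $W$ violates no ban, a smaller model $I'$ of $\Pi_0^I$ would give a smaller model $I'\cup W$ of the reduct. So $I$ must be an answer set of $\Pi_0$. In that case, the models of the reduct inside $I\cup W$ are exactly the sets $I\cup N$ where $N\subseteq W$ violates no enabled ban. ∎

All programs below have this form.

**The Reduction.** We pass through a one-player game. Each cell is empty or holds a token, and initially all cells are empty. A fixed sequence of instructions is executed:

- $\mathrm{put}(p)$ makes $p$ occupied.
- $\mathrm{copy}(p,p')$ makes $p'$ occupied if $p$ is occupied.
- $\mathrm{move}(p,p')$ does the same and then empties $p$.
- $\mathrm{choose}(p,p')$ empties one of the two cells, selected by the player.
- $\mathrm{check}(p)$ fails if $p$ is occupied.

The player wins if no check fails.

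Let $\varphi$ be a formula in negation normal form with binary connectives, variables $y_1,\dots,y_n$, and depth $\Delta$. Choose $d\ge2$ with $2^d\ge n+\Delta+3$. Reserve a cell $a_i$ for each variable, two cells $s$ and $u_0$, and one cell for each level of connectives.

For a subformula $\psi$ and a cell $u$, we define an instruction sequence $\mathrm{pay}(\psi,u)$. Intuitively, a token on $u$ is a debt that can be cleared by satisfying $\psi$.
$$\begin{aligned}
\mathrm{pay}(y_i,u)&:\ \mathrm{put}(s);\ \mathrm{choose}(u,s);\ \mathrm{move}(s,a_i)\\
\mathrm{pay}(\neg y_i,u)&:\ \mathrm{copy}(a_i,s);\ \mathrm{choose}(u,s);\ \mathrm{check}(s)\\
\mathrm{pay}(\psi_1\vee\psi_2,u)&:\ \mathrm{pay}(\psi_1,u);\ \mathrm{pay}(\psi_2,u)\\
\mathrm{pay}(\psi_1\wedge\psi_2,u)&:\ \mathrm{copy}(u,u');\ \mathrm{pay}(\psi_1,u);\ \mathrm{pay}(\psi_2,u');\ \mathrm{move}(u',u)
\end{aligned}$$
Here $u'$ is the cell reserved for the level of the conjunction. The game consists of $n+1$ rounds of
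$$\mathrm{put}(u_0);\ \mathrm{pay}(\varphi,u_0);\ \mathrm{check}(u_0).$$

To turn the game into a program, we maintain a current tuple $\vec x$ of $d$ atoms of $W$. Consider a relation on addresses that contains $(\mathbf1,\mathbf1)$ and changes only coordinate $i$. A *step* for this relation adds a fresh atom $x_i'$ to $W$ and bans all values of $(\vec x,x_i')$ that describe a pair outside the relation. It then replaces $x_i$ by $x_i'$ in the current tuple.

The hypercube without $\mathbf1$ is connected. Every permutation of the cells is therefore a product of at most $4^d$ transpositions of adjacent cells, each of which is a step. We realize the instructions by the following relations, where $\mathrm{Id}$ is the identity:
$$\begin{aligned}
\mathrm{put}(p)&:\ \mathrm{Id}\cup\{(\mathbf1,p)\}, &
\mathrm{copy}(p,p')&:\ \mathrm{Id}\cup\{(p,p')\},\\
\mathrm{check}(p)&:\ \mathrm{Id}\cup\{(p,\mathbf1)\}, &
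\mathrm{move}(p,p')&:\ (\mathrm{Id}\setminus\{(p,p)\})\cup\{(p,p')\}.
\end{aligned}$$
In each case, we permute the cells so that the two addresses involved are adjacent, perform one step, and undo the permutation.

For $\mathrm{choose}(p,p')$, we add $z\vee z'\leftarrow$ to $\Pi_0$, with fresh atoms $z,z'$. On the current tuple, we ban $p$ with guard $z$ and $p'$ with guard $z'$. Finally, the atoms of the first and last tuples are made facts. Call the resulting program $\mathcal R_{pw}(\varphi,d)$.

**Results.** We first verify the construction.

**Lemma 5 (Runtime & Correctness).** *$\mathcal R_{pw}(\varphi,d)$ is computable in time polynomial in $|\varphi|$ and $2^d$. It is consistent if and only if $\varphi$ is satisfiable.*

*Proof.* The runtime follows from the construction. We first show that the game can be won exactly when $\varphi$ is satisfiable. As long as no check fails, $s$ is empty after each literal and $u'$ is empty after its conjunction. By induction, $\mathrm{pay}(\psi,u)$ leaves an initially empty $u$ empty.

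Suppose $\alpha$ satisfies $\varphi$. The player empties $u$ at literals that are true under $\alpha$, and empties $s$ at the others. Only the cells of true variables receive tokens, so no check of $s$ fails. By induction, $\mathrm{pay}(\psi,u)$ leaves $u$ empty whenever $\alpha\models\psi$. The player therefore wins.

Conversely, consider a winning play. The cells $a_i$ never lose tokens, so they remain unchanged during some round. Let $\alpha$ be the assignment that they represent in that round. We claim that, within this round, $\mathrm{pay}(\psi,u)$ clears a token from $u$ only if $\alpha\models\psi$.

For $y_i$, the token on $s$ is kept and reaches $a_i$, so $y_i$ is true. For $\neg y_i$, the copy of $a_i$ is kept and passes the check, so $y_i$ is false. For a disjunction, one of the two calls clears its token. For a conjunction, both do. This proves the claim, and $\alpha\models\varphi$ follows because $u_0$ passes its check.

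Now consider the program. The answer sets of $\Pi_0$ correspond to the plays. For a fixed play, the subsets of $W$ that violate no enabled ban correspond to walks from $\mathbf1$ to $\mathbf1$. These walks follow the successive relations and avoid the selected cell at each choose instruction. The set $W$ corresponds to the constant walk.

By induction on the instructions, the cells reachable from the start are exactly the occupied ones. A walk can return to $\mathbf1$ only at a check, and it can always remain at $\mathbf1$. Hence a nonconstant walk exists exactly when a check fails. Lemma 4 finishes the proof. ∎

**Lemma 6 (Compression).** *The primal and incidence graphs of $\mathcal R_{pw}(\varphi,d)$ have pathwidth at most $d+1$.*

*Proof.* Every bag contains the current tuple. In the primal graph, a step adds $x_i'$, and a choose instruction adds $z,z'$.

In the incidence graph, a step adds $x_i'$ and one ban at a time. A choose instruction with disjunctive rule $r$ and bans $r_p,r_{p'}$ successively adds $\{r_p,z\}$, $\{z,r\}$, $\{r,z'\}$, and $\{z',r_{p'}\}$. Facts and constraints are added one at a time. All bags have at most $d+2$ vertices. ∎

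**Theorem 3 (PW LB).** *Under FSETH, consistency cannot be decided in time $(\sqrt2-\varepsilon)^{2^k}\mathrm{poly}(\|\Pi\|)$ for any $\varepsilon>0$, where $k$ is the pathwidth of the primal or incidence graph.*

*Proof.* Suppose that the dependence $2^{(1-\gamma)2^{k-1}}$ is achievable, with $0<\gamma<1$. Take a formula with $n$ variables and size $m$. In polynomial time, it can be brought into negation normal form of depth $\Delta=O(\log m)$ (Spira 1971). Let $e=\Delta+3$. If $e>n/4$, exhaustive search takes time $\mathrm{poly}(m)$.

Otherwise, let $2^d$ be the largest power of two that is at most $n$. Try all assignments to all but $2^d-e$ variables, simplify, and decide each remaining formula through $\mathcal R_{pw}$. By Lemmas 5 and 6, the total time is
$$2^{n-2^d+e}\cdot2^{(1-\gamma)2^d}\mathrm{poly}(m)\le2^{(1-\gamma/2)n}\mathrm{poly}(m).$$
This contradicts FSETH. ∎

In the primal graph, only choose instructions require width $d+1$. There are two ways to avoid this cost.

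**Corollary 1.** *Assume FSETH, and let $\varepsilon>0$.*

1. *Consistency has no algorithm with base $2-\varepsilon$ for primal treewidth.*
2. *For $\forall\exists$-QBFs in CNF, parameterized by primal pathwidth, base $2+o(1)$ is achievable and base $2-\varepsilon$ is not.*

## Hardness for Treewidth and Treedepth

A bag with $k+1$ atoms has $2^{k+1}$ addresses. A neighboring subtree sees at most $k$ of these atoms, so it can ban addresses only in pairs. We will arrange that, in every pair it needs, one address is already banned.

Our intermediate problem has a universe $U$ and lists $L_1,\dots,L_m$ of subsets of $U$. A *cover* picks one set from each list so that their union is $U$. Associate with $L_i$ the polynomial
$$f_i(y)=\sum_{S\in L_i}\prod_{p\in S}y_p\qquad\text{over }\mathbb F_2.$$
Expanding the product gives
$$\sum_{y\in\{0,1\}^U}\prod_i f_i(y)\equiv\sum_{(S_1,\dots,S_m)}2^{|U\setminus\bigcup_iS_i|}\equiv\#\text{covers}\pmod2.\tag{1}$$

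**Lemma 7 (Headers).** *For all $h\ge1$ and $\eta>0$, there are arbitrarily large $\ell$ with a set $\mathcal H\subseteq\{0,1\}^\ell$ such that:*

1. *$|\mathcal H|\ge(1-\eta)2^\ell$, and every member of $\mathcal H$ has at least two zeros;*
2. *for any $h$ members, there is a single coordinate whose flip takes each of them out of $\mathcal H$.*

*Proof.* Index the coordinates by the group $\Gamma=(\mathbb F_2^r)^h$, so that $\ell=2^{rh}$. Define the syndrome $\sigma(u)=\sum_{g:u_g=1}g$. Let $\mathcal H$ contain the vectors with at least two zeros for which all $h$ components of the syndrome are nonzero.

The map $\sigma$ is linear and surjective. Hence $|\mathcal H|\ge(1-h2^{-r})2^\ell-\ell-1$, which suffices for large $r$. Given $u^1,\dots,u^h\in\mathcal H$, take $g=(\sigma(u^1)_1,\dots,\sigma(u^h)_h)$. Flipping coordinate $g$ of $u^i$ makes the $i$-th component of its syndrome zero. ∎

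**The Reduction.** Fix such a set $\mathcal H$ with $2^{\ell-4}\ge h$, and let $q=|\mathcal H|$. For $j\ge2$, set $b=2^j$ and $k+1=\ell+j$. The universe is $U=\mathcal H\times\{0,1\}^j$. It consists of $q$ *blocks* of size $b$, one for each header in $\mathcal H$. For every $h$-subset $J\subseteq\mathcal H$, we are given a list $L_J$ of subsets of $U_J=J\times\{0,1\}^j$.

The program $\mathcal R_{tw}$ has a central tuple $\vec x$ of $k+1$ atoms, whose first $\ell$ atoms form the header. We ban every header outside $\mathcal H\cup\{\mathbf1\}$. For each of the other $j$ atoms, we also ban the combination of header $\mathbf1$ with that atom being false. The remaining addresses are exactly $U\cup\{\mathbf1\}$.

For each $J$, we attach the following branch.

1. Drop the header coordinate that Lemma 7 provides for $J$. The $h$ shortened headers are distinct and differ from $\mathbf1$.
2. Using steps on the $\ell-1$ remaining header atoms, permute their cells so that these $h$ headers begin with $000$.
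3. Add an atom $o$ to $W$, with bans that force it to equal the disjunction of the first three atoms. Replace these three atoms by $o$. This leaves a tuple $\vec x^J$ of $k-2$ atoms, whose value is a function $\phi_J$ of the central address.
4. For $L_J=(S_1,\dots,S_m)$, add the following rules over fresh atoms to $\Pi_0$:
$$w_0\leftarrow,\qquad z_i\vee w_i\leftarrow w_{i-1}\quad(1\le i\le m),\qquad\leftarrow w_m.$$
For each $p\in S_i$, ban $\phi_J(p)$ on $\vec x^J$ with guard $z_i$.

**Results.** The branches select one set from each list without exceeding width $k$.

**Lemma 8 (Correctness & Compression).** *The answer sets of $\mathcal R_{tw}$ are in bijection with the covers. Its primal and incidence graphs have treewidth at most $k$.*

*Proof.* The displayed rules in item 4 have exactly the answer sets $\{w_0,\dots,w_{i-1},z_i\}$ for $1\le i\le m$. So the answer sets of $\Pi_0$ correspond to selections of one set per list.

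The unguarded bans determine all atoms of $W$ from the central address, and address $\mathbf1$ yields $W$. The proper subsets of $W$ that violate no unguarded ban thus correspond to the elements of $U$.

Let $p\in U_J$. Then $o=0$ in $\phi_J(p)$, so $\phi_J(p)$ is a cell and can be banned. The value $o=0$ determines the three replaced bits, and the permutation is injective. Hence $\phi_J(p')=\phi_J(p)$ implies that $p'$ and $p$ agree outside the dropped coordinate. By Lemma 7, the only such $p'$ in $U$ is $p$ itself. Selecting $S_i$ therefore excludes exactly the elements of $S_i$ from $U$, and Lemma 4 gives the bijection.

For the primal graph, use $\vec x$ as the central bag and attach one path per branch. Items 2 and 3 use $k$ current atoms and one new atom. Item 4 uses $\vec x^J$ together with $\{w_{i-1},z_i,w_i\}$. All bags have size at most $k+1$.

Every rule has at most $\max(\ell+1,k-1)\le k$ atoms. For the incidence graph, attach a leaf bag for each rule, containing the rule and its atoms. ∎

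The reduction handles only certain instance sizes, and (1) concerns parity. The next lemma shows that this is enough.

**Lemma 9 (Parity to Detection).** *Fix $h\ge3$, $q$, and $0<\gamma<1$ with $h\le(1-\gamma)q$. Let $P_1<P_2<\cdots$ be an efficiently computable sequence with $P_{j+1}\le P_j^3$. Suppose the parity of the number of $q$-cliques in $q$-partite $h$-uniform hypergraphs with parts of size $P_j$ is computable in time $O(P_j^{(1-\gamma)q})$. Then $q$-cliques in $h$-uniform hypergraphs on $n$ vertices can be detected in randomized time $O(n^{(1-\gamma/3)q})$.*

**Theorem 4 (TW LB).** *Under HC, answer sets cannot be counted, even modulo $2$, in time $(4-\varepsilon)^{2^k}\mathrm{poly}(\|\Pi\|)$ for any $\varepsilon>0$, where $k$ is the treewidth of the primal or incidence graph.*

*Proof.* Suppose that time $O(2^{(1-\gamma)2^{k+1}}\|\Pi\|^\kappa)$ suffices, where $0<\gamma<1$ and $\kappa\ge1$. Fix any $h\ge3$. By Lemma 7, we can choose constants $\ell$ and $q=|\mathcal H|$ with $2^{\ell-4}\ge h$ and
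$$(1-\gamma)2^\ell+\kappa(h+1)\le(1-\gamma/2)q.$$

Consider a $q$-partite hypergraph with parts of size $P_j=2^b$, where $b=2^j$. Identify the vertices of each part with the Boolean vectors on one block. A choice of one vertex per part is then a vector $y\in\{0,1\}^U$.

For each $h$-set $J$ of parts, write the indicator that the chosen vertices form an edge as a multilinear polynomial over $\mathbb F_2$ in the variables of $U_J$. Let $L_J$ list its monomials. By (1) and Lemma 8, the number of cliques has the same parity as the number of answer sets of $\mathcal R_{tw}$.

The lists and the program are computable in time $O(2^{(h+1)b})$. Since $2^{k+1}=2^\ell b$, the assumed algorithm finds the parity in time
$$O\big(2^{((1-\gamma)2^\ell+\kappa(h+1))b}\big)=O\big(P_j^{(1-\gamma/2)q}\big).$$
Lemma 9 gives detection in time $O(n^{(1-\gamma/6)q})$. As $\gamma$ is independent of $h$, this contradicts HC. ∎

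For counting on the primal graph, passing from pathwidth to treedepth brings no further gain.

**Theorem 5 (TDP LB).** *Under HC, answer sets cannot be counted, even modulo $2$, in time $(\sqrt2-\varepsilon)^{2^k}\mathrm{poly}(\|\Pi\|)$ for any $\varepsilon>0$, where $k$ is the treedepth of the primal graph.*

*Proof.* Suppose that time $O(2^{(1-\gamma)2^{k-1}}\|\Pi\|^\kappa)$ suffices, where $0<\gamma<1$ and $\kappa\ge1$. Fix $h\ge3$ and a power of two $q>2\kappa(h+1)/\gamma$. For large $d$, let $b=2^d/q-2$.

Let $W$ consist of $d$ atoms. Among their cells, choose $q$ disjoint blocks, each with $b$ ordinary cells and one spare cell. Let $U$ be their union, and ban all other cells.

Take a $q$-partite hypergraph with parts of size $P=\binom b{b/2}$. Identify the vertices of each part with the $(b/2)$-sets of ordinary cells in one block. Call a set *forbidden* if it is

- a $(b/2+1)$-subset of a block, or
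- the union of $h$ vertices from distinct parts that do not form an edge.

For each forbidden set $S$, add $z_S\vee z'_S\leftarrow$ to $\Pi_0$, and ban the cells of $S$ with guard $z_S$. The primal graph has treedepth at most $d+1$: place $W$ on a path and hang each pair $z_S,z_S'$ below it.

By Lemma 4, the answer sets correspond to the covers for the lists $(S,\emptyset)$. By (1), their number has the parity of the number of sets $Y\subseteq U$ that contain no forbidden set.

If such a set $Y$ has fewer than $b/2$ ordinary cells in some block, toggle the spare cell of the first such block. This pairs up these sets. Every remaining set has exactly $b/2$ ordinary cells and no spare cell in each block. The remaining sets are therefore precisely the cliques.

The program is computable in time $O(2^{(h+1)b})$, and $P\ge2^b/(b+1)$. We thus obtain the parity in time $O(2^{((1-\gamma)q+\kappa(h+1))b})=O(P^{(1-\gamma/2)q})$. Increasing $d$ by one replaces $b$ by $2b+2$, so Lemma 9 applies and contradicts HC. ∎

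## Discussion and Conclusion

Treewidth, pathwidth, and treedepth all lead to double-exponential running times, but they confine disjunction to different degrees. Under HC, the optimal exponent for counting is $(2+o(1))2^k$ for treewidth. It is $(\tfrac12+o(1))2^k$ for pathwidth and for primal treedepth.

The factor of four has two sources. On a tree, many subtrees can jointly use all addresses of a bag, whereas a path must pass its information through separators with one vertex fewer. In addition, minimality makes a free choice cost a second vertex. A tree can move this cost into a side branch, while a path cannot.

**Future Work.** The base of consistency for treewidth remains open. Lemma 8 shows that a base below $4$ would require a faster algorithm for a structured form of Set Cover. Our reductions use long rules, so the optimal bases for programs with at most three atoms per rule are also open. The same holds for incidence treedepth, feedback vertex size, bandwidth, and cutwidth.

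## Additional Proofs

**Proof of Lemma 1.** We may assume that every rule contains an atom, since otherwise the program is inconsistent. A leaf has the single witness $\emptyset$ and no counter-witness. At the other nodes, primes denote the new state.

*Introducing an atom $v$.* Let $A$, $B$, $C$ be the bag rules with $v$ in the head, positive body, and negative body. If $v$ is false, then $R'=R\cup B$ and $\mathcal G'_Y=\mathcal G_Y*2^B$. If $v$ is true, then $X'=X\cup\{v\}$, $R'=R\cup A\cup C$, and
$$\begin{aligned}
\mathcal G'_{Y\cup\{v\}}&=\mathcal G_Y*2^{A\cup C}&&(Y\subseteq X),\\
\mathcal G'_Y&=\mathcal G_Y*2^{B\cup C}&&(Y\subsetneq X),\\
\mathcal G'_X&=(\mathcal G_X\cup2^R)*2^{B\cup C}.
\end{aligned}$$
For the primal graph, all atoms of a newly closed rule lie in the bag. We discard the state if $(X',X')$ violates such a rule, and we empty $\mathcal G'_Y$ if $(Y,X')$ does.

*Introducing a rule $r$.* Its atoms in $V_t$ lie in the bag. Add $r$ to $R$ if $(X,X)$ satisfies it. Multiply $\mathcal G_Y$ by $2^{\{r\}}$ if $(Y,X)$ satisfies it.

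*Forgetting a rule $r$.* Require $r\in R$, remove it, and set $\mathcal G'_Y=\{Q\setminus\{r\}\mid r\in Q\in\mathcal G_Y\}$.

*Forgetting an atom $v$.* If $v\in X$, remove it and set $\mathcal G'_Y=\mathcal G_Y\cup\mathcal G_{Y\cup\{v\}}$. Otherwise nothing changes.

*Joining.* The two witnesses must have the same $X$. A rule is satisfied exactly when it is satisfied on one side, so $R'=R^1\cup R^2$. For $Y\ne X$, a counter-witness is a proper subset on both sides, which gives the stated product. For $Y=X$, it must be proper on at least one side, so
$$\mathcal G'_X=(\mathcal G^1_X*\mathcal G^2_X)\cup(\mathcal G^1_X*2^{R^2})\cup(2^{R^1}*\mathcal G^2_X).\qquad∎$$

**Proof of Lemma 3.** Write $\alpha=|A|$ and $\beta=|B|$. A set $Q$ belongs to the product exactly when $Q\setminus A\in\mathcal G$ or $Q\setminus B\in\mathcal G$. Fix a set $T$ disjoint from $A\cup B$, and define
$$\mathcal A=\{A'\subseteq A\mid T\cup A'\in\mathcal G\},\qquad
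\mathcal B=\{B'\subseteq B\mid T\cup B'\in\mathcal G\}.$$
The product contains $T\cup A'\cup B'$ exactly when $A'\in\mathcal A$ or $B'\in\mathcal B$. We count the possible sets of such pairs $(A',B')$.

If $T\notin\mathcal G$, there are no pairs. If $A\in\mathcal A$ or $B\in\mathcal B$, all pairs occur. For $\beta=0$, these are the only two possibilities, and $2\le2^{2^{\alpha-1}}$.

For $\beta\ge1$, in every other case both families contain the empty set and omit their ground set. The number of possibilities is then at most
$$2+2^{2^\alpha+2^\beta-4}\le2^{2^\alpha+2^\beta-2}\le2^{2^{\alpha+\beta-1}},$$
where the last inequality follows from $(2^\alpha-2)(2^\beta-2)\ge0$. Multiplying over the $2^{\rho-\alpha-\beta}$ choices of $T$ proves the lemma. ∎

**Proof of Proposition 1.** Compute a vertex cover $S$ of size $k$ by branching. Each rule has at most one atom outside $S$.

Suppose $M$ is an answer set with $M\cap S=X$. An atom $a\notin S$ belongs to $M$ exactly when $X$ violates a rule with $a$ in its head. Indeed, such a rule forces $a$, and without one, $M\setminus\{a\}$ is a model of $\Pi^M$. So each $X\subseteq S$ determines one candidate $M$, and we test whether it is a model.

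To test minimality, try every $Y\subseteq X$ as the restriction of a smaller model to $S$. The atoms outside $S$ can then be treated independently, in polynomial time. There are $3^k$ pairs $Y\subseteq X\subseteq S$.

For the second claim, take a CNF formula with $n$ variables. Use the rules $x\leftarrow\neg\bar x$ and $\bar x\leftarrow\neg x$ for each variable $x$. For each clause $C$, add $\leftarrow\neg a_C$. Also add $a_C\leftarrow x$ for each positive literal $x\in C$, and $a_C\leftarrow\bar x$ for each negative literal $\neg x\in C$.

This program is consistent exactly when the formula is satisfiable. The $2n$ atoms $x,\bar x$ cover its primal graph. A polynomial kernel would thus compress CNF satisfiability to $\mathrm{poly}(n)$ bits in polynomial time, which implies $\mathrm{NP}\subseteq\mathrm{coNP/poly}$ (Fortnow and Santhanam 2011). ∎

**Proof of Corollary 1.** For both lower bounds, we reduce the width of $\mathcal R_{pw}$ to $d$. The calculation in Theorem 3 then applies with $k=d$.

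(1) Surround each choose instruction by a permutation and its inverse, so that its cells are $011\cdots1$ and $101\cdots1$. Add a fresh atom $g$ to $W$, with bans that force $g=x_3\wedge\dots\wedge x_d$. The guarded bans become
$$x_1\leftarrow x_2,g,z\qquad\text{and}\qquad x_2\leftarrow x_1,g,z'.$$
Use a bag containing $\vec x$ and $g$, with an attached leaf $\{x_1,x_2,g,z,z'\}$. For $d\ge4$, the width is $d$.

(2) Read the bans as clauses, omit $\Pi_0$ and the constraints, and quantify $W$ existentially. For each choose instruction, use one universal variable $z$, with guards $z$ and $\neg z$. Reserve one more cell $p^*$, replace $\mathrm{check}(p)$ by $\mathrm{copy}(p,p^*)$, and require the last address to be $p^*$ instead of $\mathbf1$. For a fixed play, the clauses are satisfiable exactly when a check would fail. The QBF is therefore false exactly when the game can be won, and its primal pathwidth is at most $d$.

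For the upper bound, run the usual dynamic program (Chen 2004) at the bags $S_i$ from Theorem 1. A state records the values of the universal variables in $S_i$. It also records which assignments to the existential variables in $S_i$ extend to satisfy the clauses processed so far. There are at most $2^k2^{2^k}$ states, each with at most two successors. ∎

**Proof of Lemma 9.** Make the input $q$-partite by taking $q$ copies of its vertex set. A set of $h$ copies from distinct parts is an edge if the original vertices are distinct and form an edge. This preserves the existence of a $q$-clique.

Keep each vertex independently with probability $1/2$. The parity of the number of surviving cliques is a multilinear polynomial of degree at most $q$ over $\mathbb F_2$ in the vertex indicators. It is nonzero exactly when a clique exists. In that case it equals $1$ with probability at least $2^{-q}$, so constantly many trials suffice.

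To compute the parity, take the largest $P_j\le n$, so that $P_j>n^{1/3}$. Split each part into $\lceil n/P_j\rceil$ groups of size $P_j$, padding with isolated vertices. Sum the parities over all choices of one group per part. This takes time
$$O\big((n/P_j)^qP_j^{(1-\gamma)q}\big)=O\big(n^{(1-\gamma/3)q}\big).\qquad∎$$
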